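\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}{\noindent{\bf\em Proof}{\bf :} }
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\e}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Sys}{\mathcal{P}}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\Elo}{\underline{E}}
\newcommand{\Eup}{\overline{E}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\SL}{\operatorname{SL}}

\title{Multiterminal Detection:\\ The Bayesian Error Exponent Need Not Exist\\ and Has No Effective Infinite Order Description}
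\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jana gave infinite order (multi-letter) descriptions of the achievable regions for source coding and estimation with noncooperative encoders and one decoder, and left the corresponding detection problem open. We show that Bayesian detection has no general description of this kind. This is so already for two simple hypotheses, i.i.d.\ observations on finite alphabets, one rate-limited encoder, and side information at the detector. We construct two strictly positive rational distributions for which the normalized logarithm of the least error probability does not converge: on an interval of rates, its upper and lower limits differ by at least one bit per sample. Further, no algorithm turns the distributions and the rate into a sequence that always converges to the upper limit, or into one that always converges to the lower limit. Both conclusions also hold for the tradeoff between the two error exponents, and when the rate constraint is an entropy constraint. The alphabets in our construction are very large. The proof shows that a bin of a good encoder carries an approximate group action on the time indices, and that the block lengths admitting such an action can be programmed.
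\end{abstract}

\section{Introduction}
\label{sec:intro}

Jana \cite{Jana} described the achievable regions of twelve source coding problems with noncooperative encoders and a single decoder, and deduced a description for rate-constrained estimation. Each description is of infinite order: the region is the closure of a union, over all $n$, of $n$-letter regions. That paper ends by asking for a characterization of the detection problem, and notes that the Bayesian probability of error is not a single-letter criterion. There was reason to expect a positive answer. Without a rate constraint, the Bayesian error exponent is the Chernoff information \cite{Chernoff}. With a rate constraint and a fixed bound on the first kind of error, Ahlswede and Csisz\'ar \cite{AC} found an infinite order formula. When both errors must decay exponentially, Han and Kobayashi \cite{HK} and Weinberger and Kochman \cite{WK} obtained bounds, and the latter work treats the upper and lower limits as separate quantities.

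In this paper we show that these two limits can differ, for strictly positive distributions and a single encoder. We also show that neither limit, as a function of the distributions and the rate, is the limit of a computable sequence. The second statement is stronger than uncomputability, which has been studied for network coding \cite{Li} and for the channel reliability function \cite{BD}. An uncomputable quantity may still be the limit of a multi-letter formula whose speed of convergence cannot be bounded \cite{BBD}; here there is no such formula. To our knowledge, neither conclusion was known for any form of multiterminal detection with i.i.d.\ observations.

Detection differs from source coding in that two good codes placed side by side need not form a good code, since the two halves may point to opposite hypotheses. We design a source for which every large bin of a good encoder determines permutations of the time indices. These permutations nearly satisfy prescribed relations, and they form an expander, so that the block cannot be cut in two. An argument of Kun and Thom \cite{KT} then yields an exact finite group whose order is tied to the block length. Finally, we arrange the relations so that the possible orders are controlled by a counter machine. Tests on permutations were used to encode computation by Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}; we do not need their theorem.

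We pose the problems in Sec.~\ref{sec:prob} and state the results in Sec.~\ref{sec:results}. Sec.~\ref{sec:funda} contains the principle linking bins to permutations, and Sec.~\ref{sec:proof} derives the main theorem from it. In Sec.~\ref{sec:app} we compare the exponents with the natural infinite order candidate, and Sec.~\ref{sec:concl} concludes. The algebraic part of the proof occupies the two appendices.

\section{Detection Problems}
\label{sec:prob}

\subsection{Notation}

Alphabets are finite, logarithms are to base 2, and $I_n=\{1,\dots,n\}$. A real function $\phi$ of letters is extended to sequences by $\phi(v)=\sum_i\phi(v_i)$. For $u\in\F_3$, let $[u]\in\{-1,0,1\}$ be the integer representing $u$. For a vector $v$ over $\F_3$, let $|v|$ be its number of nonzero entries. For permutations $g,h$ of $I_n$, let $d(g,h)$ be the fraction of points at which they differ, and let $gh=g\circ h$. We write $A-A=\{v-v':v,v'\in A\}$, and $\triangle$ denotes symmetric difference.

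\subsection{Detection with Complete Side Information}

Under hypothesis $h\in\{0,1\}$, the pairs $(X_i,S_i)$, $i\in I_n$, are i.i.d.\ with law $P_h$ on $\mathcal X\times\mathcal S$. An encoder of rate $R$ is a mapping
\begin{equation}
\label{eq:rate}
f:\mathcal X^n\to\mathcal Z,\qquad |\mathcal Z|\le 2^{nR}.
\end{equation}
Its \emph{bins} are the sets $f^{-1}(u)$. The detector guesses $h$ from $(f(X^n),S^n)$, whose law we call $Q_h^f$. An error of the first (second) kind is a wrong guess when $h=0$ ($h=1$). We distinguish three criteria.

\begin{enumerate}
\item {\bf Stein (`S'):} The first error probability is held below a constant in $(0,1)$. For strictly positive distributions, the best exponent of the second exists and equals $\sup_n\frac1n\max_f D(Q_0^f\|Q_1^f)$ \cite{AC}.

\item {\bf Bayes (`B'):} The hypotheses are equally likely, so that the best detector errs with probability $P_e(f)=\frac12\sum\min\{Q_0^f,Q_1^f\}$. Put
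\[
e_n(R)=-\frac1n\log\min_f P_e(f),\qquad
\Elo(R)=\liminf_{n\to\infty}e_n(R),\qquad
\Eup(R)=\limsup_{n\to\infty}e_n(R).
\]

\item {\bf Reliability (`R'):} The first error probability is held at or below $2^{-nE_1}$. As in \cite{WK}, let $E_2^-(R,E_1)$ and $E_2^+(R,E_1)$ be the lower and upper limits of $-\frac1n\log$ of the least second error probability.
\end{enumerate}
In the \emph{entropy-constrained} version, (\ref{eq:rate}) is relaxed to $H(f(X^n))\le nR$ under both hypotheses.

\subsection{Infinite Order Descriptions}
\label{sec:descr}

An \emph{instance} consists of the alphabets together with rational $P_0,P_1,R$ (and $E_1$, for problem `R'). We say that a real function of the instance has an \emph{effective infinite order description} if some algorithm, given any instance, outputs rational numbers $F_1,F_2,\dots$ that converge to its value. Nothing is required of the speed of convergence.

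This notion includes every formula $\lim_n J_n$, $\sup_n J_n$ or $\inf_n J_n$ in which $J_n$ can be computed from $n$ and the instance to any precision. It also includes the supremum or infimum of an information expression over all orders and all test channels with finite alphabets of unbounded size, since one may enumerate the rational test channels. In particular, the formula for problem `S' is effective, and so is the description in \cite{Jana} of the least weighted sum of rates and distortions.

\subsection{Summary}

Table~\ref{tab:status} lists the status of these problems for strictly positive distributions.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
{\bf Problem}&{\bf Exponent converges}&{\bf Effective description}\\
\hline
Source coding, estimation&not applicable&Yes \cite{Jana}\\
Detection `S'&Yes \cite{AC}&Yes \cite{AC}\\
Detection `B'&Not always (Cor.~\ref{cor:osc})&No (Cor.~\ref{cor:formula})\\
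Detection `R'&Not always (Cor.~\ref{cor:rel})&No (Cor.~\ref{cor:rel})\\
\hline
\end{tabular}
\caption{Status of the problems.}
\label{tab:status}
\end{table}

\section{Detection Theorem}
\label{sec:results}

All our negative results follow from one theorem, which says that $e_n(R)$ can imitate the long-run behavior of any computable binary sequence.

\begin{theorem}
\label{th:main}
There is an algorithm which, given a program for a total function $\sigma:\{1,2,\dots\}\to\{0,1\}$, outputs finite alphabets, strictly positive rational distributions $P_0,P_1$ under both of which $X$ is uniform, rationals $0<R^-<R^+$, and an integer $E$ such that the following hold for every $R\in[R^-,R^+]$.
\begin{enumerate}
\item[(a)] If $\sigma$ equals $1$ infinitely often, then $e_n(R)\ge E+1$ for infinitely many $n$.
\item[(b)] If $\sigma$ is eventually $1$, then $e_n(R)\ge E+1$ for all large $n$.
\item[(c)] If $\sigma$ equals $0$ infinitely often, then $e_n(R)\le E$ for infinitely many $n$.
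\item[(d)] If $\sigma$ is eventually $0$, then $e_n(R)\le E$ for all large $n$.
\end{enumerate}
The same statements hold in the entropy-constrained version.
\end{theorem}

Because the rate ranges over an interval, the conclusions are unaffected if one allows an arbitrarily small excess rate, as is done in \cite{Jana}.

\subsection{Bayesian Detection}

Taking $\sigma$ to alternate between 0 and 1, we obtain the following.

\begin{corollary}
\label{cor:osc}
There are strictly positive rational $P_0,P_1$ and an interval of rates on which $\Eup(R)\ge\Elo(R)+1$.
\end{corollary}

\begin{corollary}
\label{cor:formula}
Neither $\Eup$ nor $\Elo$ has an effective infinite order description, even on the instances with strictly positive distributions.
\end{corollary}

\pf Let $\sigma_e(\ell)=1$ if the $e$-th recursively enumerable set gains a new element at step $\ell$ of its enumeration, and $\sigma_e(\ell)=0$ otherwise. Apply Theorem~\ref{th:main} to $\sigma_e$ and take $R=(R^-+R^+)/2$. Then $\Eup(R)\ge E+1$ if the set is infinite, and $\Eup(R)\le E$ if it is finite. Given a description $F_k\to\Eup(R)$, the test $F_k>E+\frac12$ would therefore decide infinitude correctly for all large $k$. By the limit lemma, infinitude would be decidable with an oracle for the halting problem. This is false, since that property is $\Pi^0_2$-complete \cite{Soare}. For $\Elo$, use $1-\sigma_e$ and parts (b) and (c). \done

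\subsection{Reliability Function}

\begin{corollary}
\label{cor:rel}
There is an instance with strictly positive distributions for which $E_2^+\ge E_2^-+1$. Neither $E_2^+$ nor $E_2^-$ has an effective infinite order description, even on such instances.
\end{corollary}

\pf Take $E_1=E+\frac12$. If $n\ge2$ and $e_n(R)\ge E+1$, some code has error probabilities summing to at most $2^{1-n(E+1)}\le2^{-nE_1}$. If $e_n(R)\le E$, the sum is at least $2^{1-nE}$ for every code, so a first error of at most $2^{-nE_1}$ forces a second error of at least $2^{-nE}$. Now repeat the two preceding arguments. \done

\subsection{Other Configurations}

The three corollaries hold in the entropy-constrained version, with the same proofs. They extend to any larger number of encoders, by letting the additional encoders observe constants. They also extend to two encoders without side information, by giving $S^n$ to a second encoder whose rate is at least $\log|\mathcal S|$.

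\section{Fundamental Principle}
\label{sec:funda}

\subsection{Statement}

A \emph{system} $\Sys=(\T,\T_0,\Rel,K)$ consists of a nonempty finite set $\T$, a subset $\T_0\subseteq\T$, a set of triples $\Rel\subseteq\T^3$, and an integer $K\ge1$. An \emph{$\e$-model of size $n$} is a family $(\pi_t)_{t\in\T}$ of permutations of $I_n$ such that
\begin{align}
\label{eq:M1}
d(\pi_c,\pi_b\pi_a)&\le\e, &&(a,b,c)\in\Rel,\\
\label{eq:M2}
\min\{|U|,n-|U|\}&\le K\sum_{t\in\T_0}|U\triangle\pi_tU|+\e n, &&U\subseteq I_n.
\end{align}
Write $m=|\T|$ and $G=\F_3\times\F_3^{\T}$.

\begin{theorem}
\label{th:funda}
From a system $\Sys$ and a rational $\e>0$, one can compute functions $\alpha,\beta:G\to\Z$ with $\alpha(0)=\beta(0)=0$ and a rational $\delta>0$ such that the following hold for every $n$.
\begin{enumerate}
\item[(i)] If $\Sys$ has a $0$-model of size $n$, then $G^n$ has a subgroup of order $3^n$ all of whose elements satisfy $\max\{\alpha(v),\beta(v)\}\ge0$.
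\item[(ii)] Suppose $A\subseteq G^n$, $|A|\ge3^n2^{-\delta n}$, and $\max\{\alpha(v),\beta(v)\}\ge-\delta n$ for all $v\in A-A$. Then $\Sys$ has an $\e$-model of size $n$.
\end{enumerate}
\end{theorem}

In Sec.~\ref{sec:proof}, the set $A$ will be a bin, and $\alpha,\beta$ will be shifted negative log-likelihoods under the two hypotheses. The maximum of two additive functions is what lets us express the expansion condition (\ref{eq:M2}).

\subsection{Necessary Ingredients}

The first ingredient is a form of the blowing-up lemma. It follows by applying Marton's transportation inequality \cite{Marton} to the uniform distributions on $B$ and on $\F_3^n$.

\begin{lemma}
\label{le:blow}
Let $B\subseteq\F_3^n$ satisfy $|B|\ge3^n2^{-\eta n}$, let $r(x)$ be a point of $B$ nearest to $x$, and let $X$ be uniform on $\F_3^n$. Then $\Ex|X-r(X)|\le n\sqrt\eta$. Consequently $\Ex|r(X+z)-r(X)-z|\le2n\sqrt\eta$ for every $z$, and every $z$ is within distance $2n\sqrt\eta$ of $B-B$.
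\end{lemma}

The second is a ternary variant of the theorem of Friedgut, Kalai and Naor \cite{FKN}. Let $Z\in\F_3^n$ be independent of $X$, with i.i.d.\ entries that are set to 1 with probability $\frac12$ and are drawn uniformly otherwise. Note that $\Ex[Z_i]=\frac12$.

\begin{lemma}
\label{le:dict}
For $g:\F_3^n\to\F_3$, let $\Delta(g)=\frac12-\Ex\big([g(X+Z)-g(X)]\big)$. Then $\Delta(g)\ge0$, and there are $i\in I_n$ and $c\in\F_3$ with $\Pr\{g(X)\ne X_i+c\}\le16\sqrt{\Delta(g)}$.
\end{lemma}

\pf Let $\omega=(-1+\sqrt{-3})/2$, and expand $h=\omega^g=\sum_\xi\hat h(\xi)\omega^{\xi\cdot x}$. Since $[u]=\frac2{\sqrt3}\operatorname{Im}\omega^u$ and $\Ex\,\omega^{\xi\cdot Z}=2^{-|\xi|}\omega^{\sum_i\xi_i}$, we have
\[
\frac12-\Delta(g)=\sum_\xi|\hat h(\xi)|^2\,2^{-|\xi|}\Big[\sum_i\xi_i\Big].
\]
The factor multiplying $|\hat h(\xi)|^2$ is $\frac12$ at the standard basis vectors and at most $\frac14$ elsewhere. Let $h_1=\sum_ib_i\omega^{x_i}$ be the part of the expansion at those basis vectors. Then $\|h-h_1\|_2^2\le4\Delta(g)$.

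Now $h^3=1$, $\Ex\,h_1^3=\sum_ib_i^3$ and $\Ex|h_1|^4\le2$. Hence
\[
\Big|1-\sum_ib_i^3\Big|\le\|h-h_1\|_2\,\|h^2+hh_1+h_1^2\|_2\le8\sqrt{\Delta(g)}.
\]
As $\sum_i|b_i|^2\le1$, some $i$ has $|b_i|\ge1-8\sqrt{\Delta(g)}$. With $p_c=\Pr\{g(X)=X_i+c\}$, we have $b_i=\sum_cp_c\omega^c$, so $|b_i|^2\le\sum_cp_c^2\le\max_cp_c$. Finally, $1-|b_i|^2\le2(1-|b_i|)$. \done

\subsection{Proof of Theorem \ref{th:funda}}

Write a letter of $G$ as $(z,\zeta)$, with $\zeta=(\zeta_t)_{t\in\T}$. Let $\psi^{(0)},\psi^{(1)},\dots$ be a list of the functions
\[
[z]-[\zeta_t]\quad(t\in\T),\qquad [z][\zeta_b]^2-[\zeta_a][\zeta_c]^2\quad((a,b,c)\in\Rel).
\]
Define two odd and two even functions on $G$ by
\begin{align*}
\psi_1&=\sum_{t\in\T}([\zeta_t]-[z]),&\psi_2&=\sum_k(2m+1)^k\psi^{(k)},\\
\cut&=\sum_{t\in\T_0}\one\{\zeta_t\ne z\},&\lambda&=\sum_{t\in\T}([z]^2-[\zeta_t]^2).
\end{align*}
For a large integer $W$, put $\delta=1/W$ and
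\[
\phi=W^2\psi_1+W\psi_2+K\cut+2K\lambda,\qquad\alpha=\phi-\one\{z=1\},\qquad\beta=\phi-\one\{z=-1\}.
\]
From now on $v=(z,\zeta)\in G^n$, with $z\in\F_3^n$ and $\zeta\in\F_3^{\T\times I_n}$. Let $\mu(z)$ be the smaller of the number of entries of $z$ equal to $1$ and the number equal to $-1$. Then $\max\{\alpha(v),\beta(v)\}=\phi(v)-\mu(z)$. For a mapping $\pi:\T\times I_n\to I_n$, write $\pi_t(i)=\pi(t,i)$ and $(z\circ\pi)_{t,i}=z_{\pi_t(i)}$.

\medskip\noindent{\bf Part (i).} Given a 0-model, take the subgroup $\{(z,z\circ\pi):z\in\F_3^n\}$. On it, $\psi_1$, $\lambda$ and all the $\psi^{(k)}$ vanish, by a change of the summation index. Condition (\ref{eq:M2}) for $U=\{i:z_i=1\}$ gives $\mu(z)\le K\cut(v)=\phi(v)$.

\medskip\noindent{\bf Part (ii).} Below, $C$ denotes constants computable from $\Sys$. The symbol $o_W(n)$ denotes a quantity of absolute value at most $CW^{-c}n$, for some absolute constant $c>0$. These bounds are uniform in $n$ and $A$. A Hamming ball of radius $o_W(n)$ in $\F_3^n$ or $\F_3^{mn}$ has $2^{o_W(n)}$ points.

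Applying the hypothesis to both $v$ and $-v$, we get
\begin{equation}
\label{eq:key}
|W^2\psi_1(v)+W\psi_2(v)|+\mu(z)\le K\cut(v)+2K\lambda(v)+\delta n,\qquad v\in A-A.
\end{equation}
In particular, $\psi_1(v)=o_W(n)$ on $A-A$.

\smallskip\emph{Step 1: $A$ contains the graph of a function on a large set.} If $z=0$, then $\cut(v)\le|\zeta|$ and $\lambda(v)=-|\zeta|$, so (\ref{eq:key}) gives $|\zeta|\le\delta n$. Thus the projection of $A$ to the first factor $\F_3^n$ has fibers of size at most $2^{o_W(n)}$, and its image $A_0$ has at least $3^n2^{-o_W(n)}$ points. For each $x\in A_0$ choose $F(x)$ with $(x,F(x))\in A$. Let $r$ be the nearest point map to $A_0$, and let $\tilde F=F\circ r$. The vector $(r(X+z)-r(X),\,\tilde F(X+z)-\tilde F(X))$ lies in $A-A$. By Lemma~\ref{le:blow},
\begin{equation}
\label{eq:psi1}
\Ex\,\big|\psi_1\big(z,\tilde F(X+z)-\tilde F(X)\big)\big|=o_W(n)\qquad\text{for every }z\in\F_3^n.
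\end{equation}

\emph{Step 2: the function nearly copies coordinates.} Average (\ref{eq:psi1}) over $z=Z$. This gives $\sum_j\Delta(\tilde F_j)=o_W(n)$, the sum being over the $mn$ coordinates of $\tilde F$. By Lemma~\ref{le:dict} and the Cauchy--Schwarz inequality, there are a mapping $\pi:\T\times I_n\to I_n$ and a vector $c_0$ with
\begin{equation}
\label{eq:copy}
\Ex\,|\tilde F(X)-X\circ\pi-c_0|=o_W(n).
\end{equation}
Substituting in (\ref{eq:psi1}), we obtain $\sum_i(|\pi^{-1}(i)|-m)[z_i]=o_W(n)$ for every $z$. Hence $\sum_i\big||\pi^{-1}(i)|-m\big|=o_W(n)$. After changing $o_W(n)$ values of $\pi$, we may assume that every $i$ has exactly $m$ preimages, and (\ref{eq:copy}) still holds. Now $|x\circ\pi|=m|x|$ for all $x$, and $\psi_1$ and $\lambda$ vanish on every vector $(z,z\circ\pi)$.

\smallskip\emph{Step 3: it copies them exactly on a large subset.} By (\ref{eq:copy}), Lemma~\ref{le:blow} and Markov's inequality, the two vectors $x-r(x)$ and $F(r(x))-r(x)\circ\pi-c_0$ have weight $o_W(n)$ for at least half of all $x$. By the pigeonhole principle, both vectors are constant on a set of $3^n2^{-o_W(n)}$ points $x$. On that set $r$ is injective. Its image $A_1\subseteq A_0$ therefore has the same size, and $F(x)-x\circ\pi$ is constant on $A_1$.

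It follows that $(z,z\circ\pi)\in A-A$ for all $z\in A_1-A_1$. For these vectors, (\ref{eq:key}) reads $W|\psi_2|+\mu\le K\cut+\delta n$. Changing one entry of $z$ changes at most $m+1$ letters of $(z,z\circ\pi)$. Applying Lemma~\ref{le:blow} to $A_1$, we conclude that, for \emph{every} $z\in\F_3^n$,
\begin{equation}
\label{eq:allz}
\psi_2(z,z\circ\pi)=o_W(n),\qquad\mu(z)\le K\cut(z,z\circ\pi)+o_W(n).
\end{equation}

\emph{Step 4: the mappings $\pi_t$ nearly form a model.} We can write
\[
\psi^{(k)}(z,z\circ\pi)=\sum_{i,j}\nu_k(i,j)[z_i][z_j]^2 .
\]
For the function attached to $t\in\T$, take $\nu_k(i,i)=1-|\pi_t^{-1}(i)|$ and $\nu_k(i,j)=0$ for $i\ne j$. For the function attached to $(a,b,c)$, take
\[
\nu_k(i,j)=\one\{j=\pi_b(i)\}-|\{l:\pi_a(l)=i,\ \pi_c(l)=j\}|.
\]
These are integers of absolute value at most $m$. So $\nu=\sum_k(2m+1)^k\nu_k$ vanishes at $(i,j)$ only if every $\nu_k$ does.

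Join $i$ to $j$ whenever $\nu(i,j)\ne0$. The resulting graph, which may have loops, has degrees at most $C$. If it has $M$ edges, we can greedily select $M/C$ of them that are pairwise disjoint and not joined by any edge. Set $z=0$ outside the selected edges. Then $\psi_2(z,z\circ\pi)$ is a sum of separate terms, one for each selected edge. The term of an edge $\{i,j\}$ is a nontrivial integer combination of the linearly independent functions $[z_i]$, $[z_j]$, $[z_i][z_j]^2$, $[z_j][z_i]^2$; for a loop it is a nonzero multiple of $[z_i]$. Being odd and not identically zero, each term can be made at least 1. By (\ref{eq:allz}), $M=o_W(n)$.

Hence all but $o_W(n)$ points have exactly one preimage under $\pi_t$, so $\pi_t$ agrees with a permutation outside $o_W(n)$ points. If $(a,b,c)\in\Rel$ and $\pi_c(l)\ne\pi_b(\pi_a(l))$, then the corresponding $\nu_k$ is negative at $(\pi_a(l),\pi_c(l))$. Each pair arises from at most $m$ values of $l$, so there are $o_W(n)$ such $l$. Replace each $\pi_t$ by the nearby permutation. Then (\ref{eq:M1}) holds with $\e$ replaced by $CW^{-c}$. So does (\ref{eq:M2}), by (\ref{eq:allz}) with $z=1$ on $U$ and $z=-1$ elsewhere. Choose $W$ with $CW^{-c}\le\e$. \done

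\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

\subsection{Construction of the Source}

We need systems whose models have prescribed sizes.

\begin{lemma}
\label{le:sizes}
From a program for a total function $\sigma:\{1,2,\dots\}\to\{0,1\}$, one can compute a system $\Sys$ and a rational $\e>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $\sigma$ equals $1$ infinitely often, then $\Sys$ has $0$-models of unbounded size.
\item[(b)] If $\sigma$ is eventually $1$, then for each $\rho>0$ and all large $n$, it has a $0$-model with size in $[(1-\rho)n,n]$.
\item[(c)] If $\sigma$ equals $0$ infinitely often, then for infinitely many $n$ it has no $\e$-model of size $n$.
\item[(d)] If $\sigma$ is eventually $0$, then for all large $n$ it has no $\e$-model of size $n$.
\end{enumerate}
\end{lemma}

The proof is given in Appendices \ref{app:rigid} and \ref{app:sizes}. Take $\Sys,\e$ from this lemma, and $G,\alpha,\beta,\delta$ from Theorem~\ref{th:funda}. Choose rationals
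\[
m\log3<R^-<R^+<m\log3+\delta.
\]
Let $D\ge1$ be an integer bounding $|\alpha|$ and $|\beta|$ on $G$, and let $L=\lceil8D^2/\delta\rceil$. Put $\mathcal X=G$ and $\mathcal S=G\times(G\cup\{*_0,*_1\})$. For $s=(y,w)$, define nonnegative integer costs
\[
c_0(x,s)=\begin{cases}D+\alpha(w)&w\in G,\ x=y,\\0&w=*_0,\\L&\text{otherwise,}\end{cases}
\qquad
c_1(x,s)=\begin{cases}D+\beta(w)&w\in G,\ x=y+w,\\0&w=*_1,\\L&\text{otherwise.}\end{cases}
\]
For a positive integer $M$, let $P_h(x,s)=2^{-Mc_h(x,s)}/Z_h$, where $Z_h$ normalizes. These distributions are rational and strictly positive. The costs are invariant under translating $x$ and $y$ together, so $X$ is uniform under both. Also $1\le Z_h\le J$, where $J=|\mathcal X||\mathcal S|$.

For an encoder $f$, define
\[
\gamma(f)=\min\big\{\max\{c_0(x,s),c_1(x',s)\}:\ x,x'\in\mathcal X^n,\ s\in\mathcal S^n,\ f(x)=f(x')\big\}.
\]
A minimizing triple shows that $P_e(f)\ge\frac12J^{-n}2^{-M\gamma(f)}$. The inequality $\min\{\sum_ip_i,\sum_jq_j\}\le\sum_{i,j}\min\{p_i,q_j\}$ shows that $P_e(f)\le J^{2n}2^{-M\gamma(f)}$. With $J'=\lceil2\log J\rceil$, we thus have
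\begin{equation}
\label{eq:trop}
\Big|-\frac1n\log P_e(f)-\frac{M\gamma(f)}n\Big|\le J'.
\end{equation}
Fix $M\ge(4J'+4)/\delta$ and $E=\lceil M(D-\delta)+J'\rceil$. Then $M(D-\delta/2)-J'\ge E+1$.

\subsection{Inner Bound}

Choose $\rho>0$ with $(m+\rho)\log3\le R^-$, and suppose $\Sys$ has a 0-model of size $n'\in[(1-\rho)n,n]$. Append $n-n'$ zero letters to the subgroup of Theorem~\ref{th:funda}(i), and let $f(x)$ be the coset of $x$. There are $3^{(m+1)n-n'}\le2^{nR^-}$ cosets.

We claim that $\gamma(f)\ge(D-\delta/2)n$. Let $f(x)=f(x')$ and $s=(y,w)$. We may assume that $c_0(x,s)$ and $c_1(x',s)$ are both at most $Dn$. Call a position $i$ regular if $w_i\in G$, $x_i=y_i$ and $x_i'=y_i+w_i$. At any other position one of the two costs is $L$, so there are at most $2Dn/L$ such positions. Put $v=x'-x$. At a regular position the costs are $D+\alpha(v_i)$ and $D+\beta(v_i)$. At any other position they fall short of these values by at most $2D$. Therefore
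\[
\max\{c_0(x,s),c_1(x',s)\}\ge Dn+\max\{\alpha(v),\beta(v)\}-\frac{4D^2n}L\ge(D-\delta/2)n,
\]
because $v$ lies in the subgroup. By (\ref{eq:trop}), $e_n(R)\ge E+1$ for $R\ge R^-$. This encoder also meets the entropy constraint. Parts (a) and (b) now follow from the same parts of Lemma~\ref{le:sizes}.

\subsection{Outer Bound}

Suppose $\Sys$ has no $\e$-model of size $n$. Let $f$ be any encoder with $H(f(X^n))\le nR^+$; this includes every encoder of rate $R\le R^+$. Some bin $A$ has probability at least $2^{-nR^+}$. Since $X^n$ is uniform, $|A|\ge3^{(m+1)n}2^{-nR^+}\ge3^n2^{-\delta n}$. By Theorem~\ref{th:funda}(ii), there are $x,x'\in A$ whose difference $v=x'-x$ satisfies $\max\{\alpha(v),\beta(v)\}<-\delta n$. For $s=(x,v)$ we have $c_0(x,s)=Dn+\alpha(v)$ and $c_1(x',s)=Dn+\beta(v)$. Hence $\gamma(f)<(D-\delta)n$, and (\ref{eq:trop}) gives $e_n(R)\le E$. Parts (c) and (d) now follow from the same parts of Lemma~\ref{le:sizes}. \done

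\section{Application to Chernoff Information}
\label{sec:app}

The analogue of the formulas in \cite{Jana,AC} for problem `B' is the regularized Chernoff information
\[
C_\infty(R)=\sup_n\frac1n\max_fC(f),\qquad C(f)=-\min_{0\le\theta\le1}\log\sum(Q_0^f)^\theta(Q_1^f)^{1-\theta},
\]
where $f$ satisfies (\ref{eq:rate}). Standard inequalities show that it is correct to within a factor of two, and our results show that it is not exact.

\begin{corollary}
For strictly positive distributions, $C_\infty\le\Elo\le\Eup\le2C_\infty$. Each of the first two inequalities is strict for some instance.
\end{corollary}

\pf Using an encoder $f$ on $k$ consecutive blocks gives an error probability of at most $2^{-kC(f)}$, and leftover samples can be ignored. This proves the first inequality. By the Cauchy--Schwarz inequality, $2^{-C(f)}\le\sum(Q_0^fQ_1^f)^{1/2}\le2\sqrt{P_e(f)}$, which proves the last. Since $C_\infty$ has an effective infinite order description, it differs from $\Elo$ on some instance, by Corollary~\ref{cor:formula}. Corollary~\ref{cor:osc} gives the remaining claim. \done

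\section{Conclusion}
\label{sec:concl}

The infinite order theory of multiterminal source coding does not extend to Bayesian detection. With one encoder and strictly positive i.i.d.\ observations, the optimal error exponent can fail to converge, and neither its upper nor its lower limit has an effective infinite order description valid for all instances.

Our alphabets are very large, and the oscillation, although at least one bit per sample, is small compared with the exponent itself. We do not know whether the exponent converges for binary sources, or how close to two the ratio $\Eup/\Elo$ can be. The method also leaves open whether the reliability function of a discrete memoryless channel always exists as a limit. Our proof uses odd functions of the difference of two sequences. These can be tested because the two hypotheses play different roles, whereas two codewords of a channel code play the same role.

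\appendix

\section{Models and Finite Groups}
\label{app:rigid}

Fix a finitely presented group $\Gamma=\langle\T_0\mid\Rel_0\rangle$ with Kazhdan's property (T), and let $q=|\T_0|$. Put $L=\sum_{t\in\T_0}(2-t-t^{-1})$. By Ozawa's theorem \cite{Ozawa}, there are $\kappa>0$ and finitely many $\xi_j$ in the real group algebra of $\Gamma$ such that
\begin{equation}
\label{eq:sos}
L^2-\kappa L=\sum_j\xi_j^*\xi_j .
\end{equation}
Hence $L$ has spectral gap $\kappa$ on every finite quotient of $\Gamma$. Left multiplication on such a quotient therefore satisfies (\ref{eq:M2}) with $\e=0$ and $K=\lceil2/\kappa\rceil$. Since $\Gamma$ is fixed, rational constants depending only on $\Gamma$ may be built into our algorithms.

\begin{lemma}
\label{le:rigid}
From a finite presentation $\Lambda=\langle\T_1\mid\Rel_1\rangle$ with $\T_0\subseteq\T_1$ and $\Rel_0\subseteq\Rel_1$, one can compute a system $\Sys$ and a rational $\e>0$ with the following properties.
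\begin{enumerate}
\item[(i)] If $Q$ is a finite quotient of $\Lambda$ generated by the image of $\T_0$, then $\Sys$ has a $0$-model of size $|Q|$.
\item[(ii)] If $\Sys$ has an $\e$-model of size $n$, then $\Lambda$ has a quotient $Q$ with $|Q|\le n!$ in which $\T_0$ generates a subgroup $Q_0$ with $|Q_0|>n/4$.
\end{enumerate}
\end{lemma}

The construction of $Q$ is due to Kun and Thom \cite{KT}; see \cite{BC,AT} for related rigidity results. We give a proof because our models are only approximate expanders and need not be approximately free actions.

\subsection{The System}

Adjoin to the presentation of $\Lambda$ a generator $\iota$, and the relators saying that $\iota t\iota^{-1}$ commutes with $t'$ for all $t\in\T_0$, $t'\in\T_1$. Let $\ell$ be the greatest length of a relator. Let $\T$ consist of the generators, a symbol $t^-$ for the inverse of each, a symbol $o$ for the identity, and a symbol for each nonempty proper suffix of each relator. The empty suffix and the full relators are all represented by $o$. Let $\Rel$ express the equations $o=oo$, $o=tt^-$, and $w=tw'$ whenever the suffix $w$ is the letter $t$ followed by $w'$. This defines $\Sys=(\T,\T_0,\Rel,K)$. In an $\e$-model, each relator, evaluated on the permutations assigned to the generators, moves at most $5\ell\e n$ points.

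For part (i), let $\T_1$ act on $Q$ by left multiplication and $\iota$ by inversion. Then $\iota t\iota^{-1}$ is a right multiplication, so all the relators hold.

For part (ii), fix $\eta>0$ so small that, with $\rho=5K\eta$,
\begin{equation}
\label{eq:eta}
\rho\le\tfrac1{10},\qquad128\eta/\kappa\le\tfrac14,\qquad Kq\sqrt\rho+\eta<\tfrac14 .
\end{equation}
A rational $\e_0\in(0,\eta]$ depending only on $\Gamma$ is chosen below. Set $\e=\e_0/(5\ell^2q)$, and consider an $\e$-model of size $n$. The permutations $\tau_t=\pi_\iota\pi_t\pi_\iota^{-1}$, $t\in\T_0$, satisfy (\ref{eq:M2}), and each relator in $\Rel_0$ evaluated on them moves at most $\e_0n$ points. Define the \emph{defect} of a permutation $g$ by
\[
\df(g)=\sum_{t\in\T_0}d(g\tau_t,\tau_tg).
\]
Then $\df(gh)\le\df(g)+\df(h)$ and $\df(g^{-1})=\df(g)$. Every word of length at most $\ell$ in the $\pi_t^{\pm1}$, $t\in\T_1$, has defect at most $\e_0$.

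\subsection{Properties of Small Defect}

\begin{lemma}
\label{le:gap}
If $\df(g),\df(h)\le2\eta$, then $d(g,h)\le\rho$ or $d(g,h)\ge1-\rho$.
\end{lemma}

\pf Let $U=\{i:g(i)=h(i)\}$. If both $g$ and $h$ commute with $\tau_t$ at $i$, then $i\in U$ exactly when $\tau_t(i)\in U$. So $\sum_t|U\triangle\tau_tU|\le4\eta n$. Apply (\ref{eq:M2}). \done

\begin{lemma}
\label{le:improve}
For a suitable $\e_0$, every $g$ with $\df(g)\le2\eta$ is within distance $\frac14$ of a permutation $g'$ with $\df(g')\le\eta$.
\end{lemma}

\pf Give real functions on $I_n\times I_n$ the inner product $\langle F,F'\rangle=\frac1n\sum_{i,j}F(i,j)F'(i,j)$. Let the free group on $\T_0$ act on them through $\tau_t\times\tau_t$. Let $F_g$ be the indicator of the graph of $g$, so that $\langle F_g,LF_g\rangle=2\df(g)\le4\eta$. For a parameter $N>0$, put
\[
F=(1+NL)^{-1}F_g,\qquad m_k=\langle F,L^kF\rangle\ge0 .
\]
By the Neumann series, $F$ is a convex combination of translates of $F_g$. Hence $F$ is doubly stochastic.

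In the group algebra of the free group, the two sides of (\ref{eq:sos}), suitably lifted, differ by a fixed linear combination of terms $u(r-1)u'$, with $u,u'$ words and $r\in\Rel_0$. The relator $r$ changes the doubly stochastic matrix $u'F$ only in $\e_0n$ rows and $\e_0n$ columns. So $|\langle F,u(r-1)u'F\rangle|\le4\e_0$. It follows that
\[
\kappa m_1\le m_2+C_0\e_0,
\]
where $C_0$ depends only on $\Gamma$. Also $m_2^2\le m_1m_3$ and $N^2m_3\le\langle F_g,LF_g\rangle\le4\eta$. If $m_2>C_0\e_0$, these inequalities give $m_2\le2m_3/\kappa\le8\eta/(\kappa N^2)$. We require $C_0\e_0\le8\eta/(\kappa N^2)$, so that the last bound on $m_2$ holds in every case. Thus
\begin{equation}
\label{eq:smooth}
\|F_g-F\|^2=N^2m_2\le\frac{8\eta}\kappa,\qquad\sum_{t\in\T_0}\|F-tF\|^2=m_1\le\frac{16\eta}{\kappa^2N^2}.
\end{equation}

Let $\Omega=\{(i,j):F(i,j)>\theta\}$, with $\theta$ uniform on $(\frac12,\frac34)$. A pair lies in $\Omega\triangle t\Omega$ with probability at most $4|F-tF|$ at that pair. This probability is zero except at the at most $2n$ pairs where $F$ or $tF$ exceeds $\frac12$. By the Cauchy--Schwarz inequality, we can fix $\theta$ so that
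\[
\frac1n\sum_t|\Omega\triangle t\Omega|\le4\sqrt{2qm_1}\le b,\qquad b=\frac{4\sqrt{32q\eta}}{\kappa N}.
\]
Since $F$ is doubly stochastic, $\Omega$ is the graph of an injection defined on some $U\subseteq I_n$. By (\ref{eq:smooth}) and (\ref{eq:eta}), it contains all but $128\eta n/\kappa\le n/4$ points of the graph of $g$. Further, $\sum_t|U\triangle\tau_tU|\le bn$, so (\ref{eq:M2}) gives $n-|U|\le(Kb+\e_0)n$. Extend the injection to a permutation $g'$. Then $d(g,g')\le\frac14$ and $\df(g')\le b+q(Kb+\e_0)$. This is at most $\eta$ if we first take $N$ large and then $\e_0$ small. \done

\subsection{Identifying the Group}

By Lemma~\ref{le:gap}, being at distance at most $\rho$ is an equivalence relation on the permutations of defect at most $2\eta$. By Lemmas \ref{le:gap} and \ref{le:improve}, each class has a representative of defect at most $\eta$. Multiply two classes by composing such representatives. Different choices give products within $2\rho$ of each other, so the operation is well defined. The two bracketings of a triple product are both within $\rho$ of the composition of the three representatives, so it is associative. The identity and inverses are evident. The classes thus form a group of order at most $n!$.

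The classes of the $\pi_t$, $t\in\T_1$, satisfy $\Rel_1$, because every subword of a relator has defect at most $\eta$ and the relator itself is within $\e_0$ of the identity. They generate the required quotient $Q$.

It remains to bound $|Q_0|$ from below. Choose a representative $\hat g$ of defect at most $\eta$ for each $g\in Q_0$. Let $\mu_i$ be the law of $\hat g(i)$ for uniform $g\in Q_0$, and let $v_i=\sqrt{\mu_i}$, a unit vector in $\mathbb R^n$. For $t\in\T_0$ we have $d(\hat g\pi_t,\widehat{gt})\le\rho$. Therefore
\[
\sum_i\|v_i-v_{\pi_t(i)}\|_2^2\le\sum_i\|\mu_i-\mu_{\pi_t(i)}\|_1\le2\rho n .
\]
For each $k$, the numbers $\mu_i(k)$, $i\in I_n$, sum to 1, and at most $|Q_0|$ of them are nonzero. Hence $\sum_{i,j}v_i\cdot v_j\le n|Q_0|$.

Let $\xi$ be a standard Gaussian vector, and put $U=\{i:v_i\cdot\xi>0\}$. This set separates $i$ from $j$ with probability $\arccos(v_i\cdot v_j)/\pi\le\frac12\|v_i-v_j\|_2$. It follows that $\Ex|U\triangle\pi_tU|\le n\sqrt\rho$ and
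\[
\Ex\,(2|U|-n)^2=\frac2\pi\sum_{i,j}\arcsin(v_i\cdot v_j)\le n|Q_0| .
\]
If $|Q_0|\le n/4$, then $\Ex\min\{|U|,n-|U|\}\ge n/4$. Taking expectations in (\ref{eq:M2}) then contradicts (\ref{eq:eta}). This proves Lemma~\ref{le:rigid}. \done

\section{Proof of Lemma \ref{le:sizes}}
\label{app:sizes}

We encode $\sigma$ in a machine, the machine in a ring, and the ring in a group. The use of counter machines to control finite quotients goes back to work on universal theories of finite structures, in particular that of Slobodskoi \cite{Slob}.

\subsection{The Machine}

A two-counter machine has finitely many states. Each state $u$ carries an instruction for one of the counters: either ``add 1 and go to $u'$,'' or ``if zero go to $u''$, otherwise subtract 1 and go to $u'$.'' We give each state a color, 0 or 1, and start in state $u_0$ with counters $(k,0)$. Call an integer $N>k$ \emph{barred} if the first instruction that brings a counter to $N$ is executed in a state of color 0. Call all other positive integers \emph{allowed}. Put $g(N)=4\cdot6^{25N^5}$.

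\begin{lemma}
\label{le:machine}
There is a fixed colored machine with the following property. From a program for a total $\sigma$ one can compute $k$ for which there are integers $N_1<N_2<\cdots$, with $N_{\ell+1}\ge g(N_\ell)!$, such that the integers in $(N_\ell,N_{\ell+1}]$ are all allowed if $\sigma(\ell)=1$ and all barred if $\sigma(\ell)=0$.
\end{lemma}

\pf Let $\varphi_e$ be the $e$-th partial computable function. By the universality of two-counter machines \cite{Minsky}, there is a fixed machine that, for $k=2^e$, runs through stages $\ell=1,2,\dots$ as follows. It computes $\varphi_e(2\ell)$ and switches to that color, which it keeps in its finite control until the next switch. It then computes $\varphi_e(2\ell+1)$ and raises a counter above that value.

Let $N_\ell$ be the largest counter value seen up to the $\ell$-th switch. By the recursion theorem \cite{Soare}, we can compute $e$ such that $\varphi_e(2\ell)=\sigma(\ell)$ and $\varphi_e(2\ell+1)=g(N_\ell)!$. The latter value is found by simulating the machine on $2^e$ up to that switch. By induction, every stage terminates. Each integer in $(N_\ell,N_{\ell+1}]$ is first reached while the color is $\sigma(\ell)$. \done

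\subsection{The Ring}

Rings are associative and have a unit. Let $\Phi$ be the free ring on $x,a,s,d,p$ and $y,b,s',d',p'$, on symbols for the inverses of $x,s,d,y,s',d'$, and on one symbol $P_u$ for each state. Let $\Phi_0$ be the free ring on $x,y,a,b$. Write $a_i=x^iax^{-i}$ and $b_j=y^jby^{-j}$. The \emph{mirror image} of a relation is obtained by exchanging $x,a,s,d,p$ with $y,b,s',d',p'$.

Let $B$ be the quotient of $\Phi$ by the following relations. First, the inverse symbols are inverses. Second, we impose these relations and their mirror images:
\begin{gather}
\label{eq:B1}
6=0,\quad a^2=a,\quad\text{each of $x,a$ commutes with each of $y,b$};\\
\label{eq:B2}
p^2=p,\quad pa=a,\quad px=x(1-p),\quad da=a,\quad(1-a)(1-a_1)(dx-x^2d)=0;\\
\label{eq:B3}
sx=xs,\quad sy=xys,\quad sb=b,\quad\text{$a$ commutes with $sas^{-1}$}.
\end{gather}
Third, for each state $u$ acting on the first counter, we impose
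\begin{align}
\label{eq:B4}
(1-P_{u'})x(1-a_{-1})P_u&=0&&\text{if $u$ adds 1},\\
\label{eq:B5}
a_{-1}P_u&=0&&\text{if $u$ adds 1 and has color 0},\\
\label{eq:B6}
(1-P_{u'})x^{-1}(1-a)P_u=(1-P_{u''})aP_u&=0&&\text{if $u$ tests for zero}.
\end{align}
For states acting on the second counter we impose the mirror images instead. Finally, we impose
\begin{equation}
\label{eq:B7}
(1-P_{u_0})\big(x(1-a_{-1})\big)^kab=0 .
\end{equation}

The \emph{standard representation of side $N$} of $\Phi_0$ acts on the free $\Z/6$-module with basis $v_{ij}$, $i,j\in\Z/N$, by
\begin{equation}
\label{eq:std}
xv_{ij}=v_{i+1,j},\quad yv_{ij}=v_{i,j+1},\quad av_{ij}=\one\{i=0\}v_{ij},\quad bv_{ij}=\one\{j=0\}v_{ij}.
\end{equation}
Its image contains all matrix units, so it is the full matrix ring $M_{N^2}(\Z/6)=M_{N^2}(\F_2)\times M_{N^2}(\F_3)$. These simple factors are pairwise nonisomorphic as $N$ varies. By the Chinese remainder theorem, $\Phi_0$ maps onto any finite product of distinct factors.

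\begin{lemma}
\label{le:ring}
(i) If $N$ is even and allowed, the standard representation of side $N$ extends to $B$.
(ii) Let $A$ be a nonzero finite quotient of $B$, and let $A_0$ be the image of $\Phi_0$ in $A$. Then $A_0$ is a quotient of $\prod_{N\in\Nset}M_{N^2}(\Z/6)$ for some nonempty set $\Nset$ of allowed integers, each at most $|A|$.
\end{lemma}

\pf (i) Take $0\le i,j<N$. Let $p$ project onto the $v_{ij}$ with $i$ even, and let $sv_{ij}=v_{i+j,j}$. Let $d$ replace the index $i$ by $2i$ if $i<N/2$, and by $2i+1-N$ otherwise. Then $dx-x^2d$ has its image in the span of the $v_{0j}$ and $v_{1j}$. Define $p',s',d'$ symmetrically. Relations (\ref{eq:B1})--(\ref{eq:B3}) hold by inspection.

If $N\le k$, let every $P_u$ be zero. Otherwise, let $P_u$ project onto those $v_{ij}$ for which the machine visits the configuration $(u,i,j)$ before any counter reaches $N$. Since $a_{-1}$ projects onto $i=N-1$, relations (\ref{eq:B4}), (\ref{eq:B6}) and (\ref{eq:B7}) hold. Relation (\ref{eq:B5}) holds because $N$ is allowed.

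\smallskip(ii) We proceed in four steps.

\emph{Step 1: $\sum_ia_iA=A=\sum_jb_jA$.} Let $V=\sum_ia_iA=\sum_{i\ge0}x^iaA$, where we use that $x$ has finite order. By (\ref{eq:B2}), $V$ is stable under left multiplication by $x$ and $p$, and $(dx-x^2d)A\subseteq V$. Starting from $da=a$, induction on $i$ gives $dx^iaA\subseteq V$. So $x,p,d$ act on the finite abelian group $A/V$, with $x$ and $d$ invertible and $dxd^{-1}=x^2$. Therefore $x$ has odd order there. The relation $px=x(1-p)$ then gives $p=1-p$. Multiplying by $p$ gives $p=0$, and hence $1=0$ on $A/V$. Thus $V=A$. The mirror argument applies to the $b_j$.

\emph{Step 2: the idempotents $a_i,b_j$ all commute.} By (\ref{eq:B1}), $a_i$ commutes with $b_j$. From (\ref{eq:B3}),
\begin{equation}
\label{eq:shear}
sb_j=(xy)^jsby^{-j}=x^jb_j .
\end{equation}
Put $c=sas^{-1}$. By (\ref{eq:shear}), $cb_j=sax^{-j}b_j=x^jax^{-j}b_j=a_jb_j$. Also $c$ commutes with $a$ and with $sys^{-1}=xy$, hence with every $a_i$. Consequently $a_ia_jb_j=a_icb_j=cb_ja_i=a_ja_ib_j$. Conjugating by powers of $y$ gives $(a_ia_j-a_ja_i)b_l=0$ for all $l$. By Step 1, $a_ia_j=a_ja_i$. The mirror argument applies to the $b_j$.

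\emph{Step 3: the action is standard.} The $a_i,b_j$ generate a finite Boolean algebra of idempotents. Its atoms sum to 1 and are permuted under conjugation by $x$ and $y$. By Step 1, each atom lies below some $a_i$ and some $b_j$. It is therefore of the form $x^iy^jex^{-i}y^{-j}$, where $e$ is an atom with $ae=be=e$.

Fix such an $e$. If $b_le=e$, then (\ref{eq:shear}) gives $x^le=se=sbe=e$. If $x^le=e$, then $a_le=e$. Together with the mirror statements, this gives the cycle of implications
\[
b_le=e\ \Rightarrow\ x^le=e\ \Rightarrow\ a_le=e\ \Rightarrow\ y^le=e\ \Rightarrow\ b_le=e .
\]
The integers $l$ satisfying these conditions form a subgroup $N\Z$, with $1\le N\le|A|$. For all other $l$ we have $a_le=b_le=0$, since $e$ is an atom. So the elements $v_{ij}=x^iy^je$ depend only on $i,j$ modulo $N$ and satisfy (\ref{eq:std}).

Let $\Nset$ be the set of values $N$ arising from the various $e$. The right ideals $x^iy^jeA$ sum to $A$. Hence an element of $\Phi_0$ that vanishes in the standard representations of all sides $N\in\Nset$ is zero in $A$. So $A_0$ is a quotient of the stated product.

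\emph{Step 4: each $N\in\Nset$ is allowed.} Suppose $N$ is barred, so that $N>k$. By (\ref{eq:B7}), $P_{u_0}v_{k0}=v_{k0}$. By (\ref{eq:B4}), (\ref{eq:B6}) and induction, $P_uv_{ij}=v_{ij}$ for every configuration $(u,i,j)$ visited before a counter reaches $N$. At the last of these, (\ref{eq:B5}) or its mirror image gives $v_{ij}=0$. Thus $e=0$, a contradiction. \done

\subsection{The Group}

For a ring $A$, the Steinberg group $\St_5(A)$ has generators $E_{ij}(r)$, for distinct $i,j\in I_5$ and $r\in A$. Its relations say that $E_{ij}(r)E_{ij}(r')=E_{ij}(r+r')$, that the commutator of $E_{ij}(r)$ and $E_{jl}(r')$ is $E_{il}(rr')$ when $i\ne l$, and that $E_{ij}(r)$ commutes with $E_{i'j'}(r')$ when $j\ne i'$ and $i\ne j'$. We use two published facts.
\begin{enumerate}
\item If $A$ is a free ring on finitely many generators, then $\St_5(A)$ is finitely presented \cite{KM} and has property (T) \cite[Theorem 6.2]{EJ}.
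\item If $A=\prod_iM_{k_i}(\F_{q_i})$ is finite, the natural map $\St_5(A)\to\prod_i\SL_{5k_i}(\F_{q_i})$ is an isomorphism. Indeed, it is onto, its kernel embeds in $K_2(A)$ by injective stability for rings of stable rank one \cite{vdK}, and $K_2(A)=0$ \cite[Ch.~III]{Weibel}.
\end{enumerate}

Take $\Gamma=\St_5(\Phi_0)$, with $\T_0=\{E_{ij}(r):r\in\{1,x,y,a,b\}\}$, and take $\Lambda=\St_5(B)$. By the commutator relation, in any quotient of a Steinberg group the set of $r$ with $E_{ij}(r)=1$ is a two-sided ideal that does not depend on $(i,j)$. So we obtain a presentation of $\Lambda$ from a fixed finite presentation of $\St_5(\Phi)$, chosen to contain that of $\Gamma$, by adding a word for $E_{12}(r)$ for each defining relation $r=0$ of $B$. These words are computable from $k$. Let $\Sys$ and $\e$ be given by Lemma~\ref{le:rigid}.

\medskip\noindent{\bf Parts (c) and (d).} Suppose there is an $\e$-model of size $n\ge4$, and take $Q,Q_0$ from Lemma~\ref{le:rigid}(ii). Let $A$ be the quotient of $B$ by the ideal of those $r$ with $E_{12}(r)=1$ in $Q$. Then $|A|\le|Q|\le n!$, and $A\ne0$ because $Q$ is nontrivial. The group $Q_0$ is a quotient of $\St_5(A_0)$. Let $N$ be the largest element of the set $\Nset$ in Lemma~\ref{le:ring}(ii). Then $|A_0|\le6^{N^5}$, and the second fact gives $n/4<|Q_0|\le|A_0|^{25}$. We have found an allowed integer $N$ with
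\begin{equation}
\label{eq:window}
N\le n!\qquad\text{and}\qquad n<g(N).
\end{equation}
If $\sigma(\ell)=0$ and $n=g(N_\ell)$, then (\ref{eq:window}) would place $N$ in the barred interval $(N_\ell,N_{\ell+1}]$. This proves (c). If $\sigma$ is eventually 0, only finitely many integers are allowed, and (\ref{eq:window}) bounds $n$. This proves (d).

\medskip\noindent{\bf Parts (a) and (b).} Let $\Nset_2,\Nset_3$ be any finite sets of even allowed integers. By Lemma~\ref{le:ring}(i), the ring $\prod_{N\in\Nset_2}M_{N^2}(\F_2)\times\prod_{N\in\Nset_3}M_{N^2}(\F_3)$ is a quotient of $B$ onto which $\Phi_0$ maps. By Lemma~\ref{le:rigid}(i), there is a 0-model of size
\begin{equation}
\label{eq:orders}
\prod_{N\in\Nset_2}|\SL_{5N^2}(\F_2)|\ \prod_{N\in\Nset_3}|\SL_{5N^2}(\F_3)| .
\end{equation}
Each interval $(N_\ell,N_{\ell+1}]$ contains an even integer, so (a) follows.

For (b), all large integers are allowed, and we must show that the gaps between the logarithms of the numbers (\ref{eq:orders}) tend to zero. For $N=2j$ and $q\in\{2,3\}$, the logarithm of the corresponding factor is
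\[
w_q(j)=400j^4\log q+C_q+o(1)\qquad(j\to\infty),
\]
for constants $C_q$. Divide the large integers $j$ into blocks $\{16r,\dots,16r+15\}$.

From each block with $r$ even, we use only $w_2(16r)$. These numbers increase to infinity, and eventually each is at most twice the preceding one. By greedy selection, there is a constant $H$ such that every $Y\ge0$ exceeds one of their subset sums by an amount in $[0,H]$.

Split each block with $r$ odd into two sets of eight, according to the parity of the binary digit sum of $j-16r$. By Prouhet's identity, the sums of $j^4$ over the two sets differ by $4!\cdot1\cdot2\cdot4\cdot8=1536$, whatever $r$ is. So using one set rather than the other changes the sum of the $w_q(j)$ by $h_q+o(1)$, where $h_q=400\cdot1536\log q$. Fix $\rho'>0$. Since $h_2/h_3$ is irrational, there is an integer $J$ such that the numbers $i_2h_2+i_3h_3$, with $0\le i_2,i_3\le J$, come within $\rho'$ of every point of some interval of length $H$. Take $J$ blocks with $r$ odd, so far out that their errors total less than $\rho'$. Choosing one half of each of these blocks for each $q$, we come within $2\rho'$ of every point of some interval $[Y_0,Y_0+H]$. Adding the subset sums from the blocks with $r$ even, we come within $2\rho'$ of every $Y\ge Y_0$. As $\rho'$ is arbitrary, (b) follows. \done

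\end{document}
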